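# Kernelized Filters for Learning Signed ReLU and Maxout Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which one-hidden-layer networks of fixed size can be PAC learned in polynomial time, with no assumption on the input distribution and no non-degeneracy assumption on the weights. We show that this is possible for every ReLU network with at most five neurons, whatever the signs of its output weights. It is also possible at any fixed width if at most two output weights are negative. Six neurons are already at least as hard to learn as an intersection of two halfspaces. These results are cases of a dichotomy that covers every one-hidden-layer maxout architecture. Our algorithms combine two modules. An online filter on tensor powers of the examples reduces the label to a short list, and a polynomial threshold compares the entries of the list. We determine exactly which architectures admit such a threshold of bounded degree. For bounded inputs and weights, the algorithms tolerate independent label noise of unknown law and run in time linear in the dimension.

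## 1 Introduction

Most efficient algorithms for learning neural networks assume a specific input distribution, usually the Gaussian. Data rarely comes with such a promise, so one would like to know which networks can be learned from any distribution. The basic example is a ReLU network of width $k$,

$$f(x)=\sum_{j=1}^k a_j\,[w_j^Tx]_+ ,\qquad a_j\in\mathbb R,\ w_j\in\mathbb R^d, \tag{1}$$

where $[v]_+=\max(v,0)$. Given independent examples $(x,y)$, we want an efficiently computable hypothesis $h$, which need not be a network. We consider two guarantees, each required with probability at least $0.99$:

$$\Pr\nolimits_x[h(x)\ne f(x)]\le\epsilon , \tag{2}$$

$$\mathbb E_x\,(h(x)-f(x))^2\le\epsilon . \tag{3}$$

The first is for exact labels and arbitrary weights. The second is for noisy labels and bounded weights.

With exact labels, $k=1$ is a linear program. For every $k\ge2$, finding a consistent network is NP-hard [3]. For $k=\omega(1)$, even improper learning is hard if local pseudorandom generators with polynomial stretch exist [4]. This leaves the question of improper learning at each fixed width. We know of no published polynomial-time algorithm even for the difference of two ReLUs.

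The difficulty is cancellation. Two neurons of opposite sign form a step, $[v+1]_+-[v]_+$. On a suitable distribution, the real-valued label then carries a single bit. So signed networks contain classification problems, and we must find out which ones.

We start from the `KernelFilter` of Chhaya, Choudhari, Dasgupta and Shit [1]. It maps each arriving vector to a tensor power and selects vectors by their online leverage scores in the lifted space. We apply this idea to the labeled example $(x,y)$. The retained examples determine, for a new input, a short list that usually contains its label. If the network has no negative neuron, the label is then simply the largest entry. With both signs, the choice among the entries must itself be learned. Our main structural result says exactly when a second tensor lift makes this choice linear.

**Table 1.** Earlier work (first three rows) and our results for the networks (1). In the last four rows $k$ is fixed.

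| Algorithm | Inputs | Output signs | Labels | Time |
|---|---|---|---|---|
| Kernel method [2] | any, bounded | any | agnostic | $2^{O(\sqrt k/\epsilon)}\mathrm{poly}(d)$ |
| Proper search [3] | any, bounded | any | exact | $2^{\tilde O(k^3/\epsilon)}\mathrm{poly}(d)$ |
| Moment methods [5, 6] | Gaussian | any | exact, or independent noise [5] | $\mathrm{poly}(d,1/\epsilon)$ |
| Theorem 4.2 | any | at most two negative, or any if $k\le5$ | exact | $\mathrm{poly}(d,1/\epsilon,\text{bit length})$ |
| Theorem 4.3 | any, bounded | as above | small adversarial error | $d\cdot\mathrm{poly}(1/\epsilon)$ |
| Theorem 4.4 | any, bounded | as above | independent noise of scale $\nu$ | $d\cdot\mathrm{poly}(\nu/\epsilon)$ |

**Our Contributions:** We divide all one-hidden-layer maxout architectures into two explicit families, *tame* and *wild* (Definition 2.1).

- We prove that two candidate labels can be compared by a polynomial of bounded degree if and only if the architecture is tame (Theorem 4.1). This statement is unconditional.
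- We give an algorithm (`RootFilter+Compare`) that learns every tame architecture in polynomial time with guarantee (2). It needs no margin, norm or rank condition (Theorem 4.2).
- For bounded inputs and weights, we give dimension-free algorithms with guarantee (3). `SoftCompare` tolerates polynomially small adversarial error (Theorem 4.3). `NoisyFilter+SoftCompare` tolerates independent noise of unknown law and polynomial magnitude (Theorem 4.4).
- We show that a polynomial-time learner for any wild architecture would give one for intersections of two halfspaces (Theorem 4.5). This is a reduction from a long-standing open problem, and we do not claim hardness under a cryptographic assumption.
- For ReLU networks, the boundary falls between widths five and six (Corollary 6.1).

Section 2 fixes notation and states the results we cite. Section 3 covers related work. Section 4 presents the algorithms with their guarantees, and Section 5 proves them. Section 6 specializes the dichotomy to familiar models.

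## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $v^{\otimes p}$ for the $p$-th tensor power. Thus $\langle v^{\otimes p},w^{\otimes p}\rangle=(v^Tw)^p$.

**Architectures:** A maxout unit of rank $r$ is a maximum of $r$ linear functions. An *architecture* $(\mathbf r;\mathbf s)$ is a pair of finite multisets of integers, each at least $2$. They list the ranks of the positive and the negative units. With $m=1+\sum_i r_i+\sum_j s_j$, define $F:\mathbb R^m\to\mathbb R$ by

$$F(u)=u_0+\sum_i\max_{l\le r_i}u^+_{il}-\sum_j\max_{l\le s_j}u^-_{jl}.$$

A *network* is a function $f(x)=F(Wx)$ with $W\in\mathbb R^{m\times d}$. A ReLU is a unit of rank $2$. The magnitudes of output weights are absorbed into $W$, and biases are obtained by giving $x$ a constant coordinate.

Let $\sigma$ select one index in each positive unit, and let $\tau$ select one in each negative unit. This gives $K=\prod_ir_i\prod_js_j$ linear *pieces*

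$$\lambda_{\sigma\tau}(u)=u_0+\sum_iu^+_{i\sigma_i}-\sum_ju^-_{j\tau_j},$$

and $F(u)$ always equals one of them. The architecture is fixed throughout. The letters $C,c$ denote positive constants that depend only on it and may change from line to line.

**Definition 2.1.** An architecture is *tame* if, possibly after exchanging $\mathbf r$ and $\mathbf s$, one of the following holds:

- (T1) $\mathbf s$ is empty or $\mathbf s=(2)$;
- (T2) $\mathbf s=(3)$ and every $r_i$ equals $2$;
- (T3) $\mathbf s=(2,2)$ and every $r_i$ equals $2$, except that one of them may equal $3$.

Otherwise it is *wild*.

**Definition 2.2.** A *contest* is a triple $z=(u,t,t')$ with $t<t'$ and $F(u)\in\{t,t'\}$. Its *outcome* $o(z)$ is $+1$ if $F(u)=t'$ and $-1$ otherwise. The architecture has *comparators of degree $p$* if, for every finite set of contests, some polynomial $Q$ of degree at most $p$ satisfies $o(z)Q(z)>0$ on that set.

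**Normalization:** An instance is *normalized* if $\|x\|\le1$ almost surely and every row of $W$ has norm at most $1/m$. Each piece is then of the form $v^Tx$ with $\|v\|\le1$, so $|f(x)|\le1$. Any other norm bounds reduce to these by rescaling, at polynomial cost. We always take $0<\epsilon\le1/2$.

We use four known results.

**Theorem 2.1 ($\epsilon$-nets [23]).** For a family of sets of VC dimension at most $v\ge1$, a sample of $O(v\epsilon^{-1}\log(2/\epsilon))$ independent points meets every member of measure greater than $\epsilon$, with probability at least $0.995$.

**Theorem 2.2 (Semialgebraic growth [22, §2.2 and Prop. 2.6.1]).** Suppose the graph of $g:[2,\infty)\to\mathbb R$ is defined by a first-order formula over the ordered field of real numbers. Then there is an integer $q$ such that $|g(v)|\le v^q$ for all sufficiently large $v$.

**Theorem 2.3 (Projected gradient descent [24]).** Let $J$ be convex. Suppose that at each $\theta$ with $\|\theta\|\le R$ we can draw a fresh vector $v$ such that $\mathbb E\|v\|^2\le\Lambda^2$ and $\mathbb Ev$ is within $\delta$ of a subgradient of $J$ at $\theta$. Start at $0$, take $n$ steps of size $R/(\Lambda\sqrt n)$ projected onto this ball, and let $\bar\theta$ be the average iterate. Then for every $\theta^*$ in the ball,

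$$\mathbb EJ(\bar\theta)\le J(\theta^*)+R\Lambda/\sqrt n+2R\delta .$$

This is the usual bound $\mathbb E\sum_i\langle v_i,\theta_i-\theta^*\rangle\le R\Lambda\sqrt n$, with the bias contributing at most $2R\delta$ per step.

**Theorem 2.4 (Minsky and Papert [15]).** There is no constant $q$ such that, for all $n$, every intersection of two halfspaces on $\{0,1\}^n$ is sign-represented by a polynomial of degree $q$.

## 3 Related Work

Goel et al. [2] learn bounded networks agnostically under any distribution, in time exponential in $1/\epsilon$. For proper learning, exponential dependence is necessary under Gap-ETH, already for two neurons and exact labels [3]. Rational approximation [13, 14] gives much smaller degrees than polynomial approximation, but those degrees still grow with the accuracy. The degree of our comparators depends only on the architecture. Daniely and Vardi [4] prove a $d^{\Omega(k)}$ lower bound from a specific local generator, so the exponent should be expected to grow with the width.

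Under Gaussian inputs, every fixed width is learnable in polynomial time [5, 6], and positive combinations are learnable in time polynomial in the width as well [7, 8]. As far as we can tell, the recent preprint [9] on few negative output weights also belongs to this Gaussian line.

Whether an intersection of two halfspaces is learnable in polynomial time is recorded as open in [12]. The recent algorithms [10, 11] are subexponential but far from polynomial; that of [10] takes time $2^{\tilde O(\sqrt n)}$. For polynomially bounded integer weights, time $n^{O(\log n)}$ suffices [13]. Encoding intersections of halfspaces in networks is a standard source of hardness [4, 25]. Our contribution on this side is the list of minimal architectures that do so.

Several of our tools have earlier sources.

- The lift followed by an online filter is from [1].
- Multiplying the equations of linear pieces and linearizing the product is due, in hybrid system identification, to Vidal et al. [16]. Moment corrections for noise in that setting appear in [18].
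- Predicting from the span of past examples is a closure algorithm [17].
- Marx et al. [19] and Henrion et al. [20] recover functions from polynomials fitted to their graphs. The latter represent exactly a function with two polynomial pieces divided by one polynomial inequality. This is the closest antecedent of our comparators.
- The parity of sign patterns on four regions, used in Lemma 5.2, is the fan obstruction from the theory of separating semialgebraic sets [21].

## 4 Algorithms and Guarantees

All the algorithms rest on the following theorem.

**Theorem 4.1.** An architecture has comparators of some finite degree if and only if it is tame. A tame architecture has comparators of degree

$$p=4K+2\sum_i\binom{r_i}2+2\sum_j\binom{s_j}2+3 .$$

We use two kernelizations,

$$\phi(x,t)=(x,t)^{\otimes K},\qquad \psi(x,t,t')=(1,x,t,t')^{\otimes p}.$$

For $y\ne t$, let $\Psi(x,y,t)=\psi(x,t,y)$ if $t<y$, and $\Psi(x,y,t)=-\psi(x,y,t)$ if $t>y$. Thus $\Psi(x,y,t)=-\Psi(x,t,y)$. Given a tensor $\theta$, we say that $y$ *beats* $t$ at $x$ if $\langle\theta,\Psi(x,y,t)\rangle>0$.

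### 4.1 `RootFilter+Compare`

The first module keeps an example when its lift leaves the span of the earlier lifts. These are exactly the rows whose online leverage score, in the sense of [1], equals one.

> **Algorithm 1: `RootFilter`**
> 1. Set $V=\{0\}$.
> 2. For each of $n_1$ examples $(x_i,y_i)$: if $\phi(x_i,y_i)\notin V$, keep the example and replace $V$ by $V+\mathbb R\,\phi(x_i,y_i)$.
> 3. Return the map $x\mapsto\mathcal L(x)=\{t\in\mathbb R:\phi(x,t)\in V\}$.

The second module learns to choose from the list.

> **Algorithm 2: `Compare`**
> 1. Draw $n_2$ fresh examples $(x_i,y_i)$.
> 2. By linear programming, find $\theta$ with $\langle\theta,\Psi(x_i,y_i,t)\rangle\ge1$ for all $i$ and all $t\in\mathcal L(x_i)\setminus\{y_i\}$.
> 3. Let $h(x)$ be the element of $\mathcal L(x)$ that beats all the others, or $0$ if there is none.

**Theorem 4.2.** Fix a tame architecture and let $y=F(Wx)$. Suppose the entries of $W$ and $x$ are rationals of at most $L$ bits, and the distribution of $x$ is otherwise arbitrary. Then `RootFilter+Compare` achieves (2) with probability at least $0.99$. It uses $Cd^{p}\epsilon^{-1}\log(2/\epsilon)$ examples. Training and evaluating $h$ take $\mathrm{poly}(d,L,1/\epsilon)$ bit operations.

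### 4.2 `SoftCompare`

Span tests do not survive noise. For normalized instances we replace the list by a grid and the linear program by a hinge loss. Set

$$\rho=1/\lceil4000/\epsilon\rceil,\qquad R=\rho^{-c_0},\qquad\mathcal G=\{i/R: i\in\mathbb Z,\ |i|\le R\},$$

where $c_0$ is the positive integer from Lemma 5.4. For $g\in\mathcal G$, define

$$\ell(\theta;x,g)=\max_{g'\in\mathcal G,\ |g'-g|\ge2\rho}\big[1-\langle\theta,\Psi(x,g,g')\rangle\big]_+ .$$

Let $h_\theta(x)$ be a minimizer of $\ell(\theta;x,g)$ over $g\in\mathcal G$. The loss is convex and $2^p$-Lipschitz in $\theta$.

> **Algorithm 3: `SoftCompare`**
> 1. Replace each label $y$ by a nearest grid point $g(y)$.
> 2. Run gradient descent on $\mathbb E\,\ell(\theta;x,g(y))$ over $\|\theta\|\le R$, and return $h_{\bar\theta}$.

**Theorem 4.3.** For each tame architecture there is a constant $c$ with the following property. If $\mathbb E|y-f(x)|\le\epsilon^c$ for a normalized instance $f$, then `SoftCompare` achieves (3) with probability at least $0.99$. It uses $\epsilon^{-c}$ examples and $d\,\epsilon^{-c}$ arithmetic operations.

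### 4.3 `NoisyFilter+SoftCompare`

Now let $y=f(x)+\xi$, where the noise $\xi$ may be much larger than $f$. Given the moments of $\xi$, we can estimate any low-degree polynomial in $f(x)$ without bias. The hinge loss is not such a polynomial. However, every function on a short list agrees with one, so we first learn an approximate list.

> **Algorithm 4: `NoisyFilter+SoftCompare`** (details in Section 5.4)
> 1. For each guess of the first $2K$ moments of $\xi$ on a grid:
>    - Fit a polynomial $P(x,t)$, monic of degree $K$ in $t$, by debiased gradient descent on $\mathbb EP(x,f(x))^2$.
>    - Run the descent of `SoftCompare`, interpolating its gradients at the roots of $P(x,\cdot)$ and debiasing them.
> 2. Return the hypothesis with the least squared loss on fresh examples.

**Theorem 4.4.** Fix a tame architecture and a normalized instance. Let $y=f(x)+\xi$, where $\xi$ is independent of $x$, $\mathbb E\xi=0$, and $\mathbb E\xi^{4K}\le\nu^{4K}$ for a known $\nu\ge1$. The law of $\xi$ is otherwise unknown. Then `NoisyFilter+SoftCompare` achieves (3) with probability at least $0.99$. It uses $(\nu/\epsilon)^c$ examples and $d\,(\nu/\epsilon)^c$ arithmetic operations.

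### 4.4 Wild architectures

**Theorem 4.5.** Fix a wild architecture. A polynomial-time learner for it with guarantee (2) yields a polynomial-time distribution-free learner for intersections of two halfspaces on $\{0,1\}^n$. A $\mathrm{poly}(d,1/\epsilon)$-time learner with guarantee (3), even for noiseless normalized instances, yields one for intersections of two halfspaces with polynomially bounded integer weights.

## 5 Proofs

We analyze the modules in the order in which they were introduced. The positive half of Theorem 4.1 is proved in Section 5.2, and the negative half in Section 5.5.

### 5.1 `RootFilter`

The polynomial

$$P^*(x,t)=\prod_{\sigma,\tau}\big(t-\lambda_{\sigma\tau}(Wx)\big) \tag{4}$$

vanishes on the graph of $f$. It is homogeneous of degree $K$, so $P^*(x,t)=\langle\mathcal T,\phi(x,t)\rangle$ for some tensor $\mathcal T$. The lifts $\phi(x,t)$ span a space of dimension $D=\binom{d+K}K$.

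**Lemma 5.1.** `RootFilter` keeps at most $D$ examples. Every list $\mathcal L(x)$ has at most $K$ elements and is computable in polynomial time. If $n_1\ge4(D+6)/\epsilon$, then with probability at least $0.995$ we have $\Pr_x[f(x)\notin\mathcal L(x)]\le\epsilon/2$.

*Proof.* Each kept example raises $\dim V$ by one. Since $\mathcal T\perp V$, every element of $\mathcal L(x)$ is a root of $P^*(x,\cdot)$. So there are at most $K$ elements, and they are rational.

The coordinates of the projection of $\phi(x,t)$ onto $V^\perp$ are polynomials in $t$ of degree at most $K$. They have rational coefficients and are not all zero. The list is the set of their common rational roots, which can be found in polynomial time.

Let $X_i$ indicate that example $i$ is kept. Let $q_i$ be the probability that a fresh example would be kept after step $i$. The sequence $q_i$ is nonincreasing, and $q_{n_1}=\Pr_x[f(x)\notin\mathcal L(x)]$. Given the past, $2^{-X_i}$ has mean $1-q_{i-1}/2$. Hence

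$$M=\prod_{i\le n_1}\frac{2^{-X_i}}{1-q_{i-1}/2}$$

has mean one. If $q_{n_1}>\epsilon/2$, then $M\ge2^{-D}e^{n_1\epsilon/4}\ge e^6$. Markov's inequality finishes the proof. ∎

### 5.2 `Compare`

We consider two kinds of linear forms in $z=(u,t,t')$. The *value forms* are $\lambda_{\sigma\tau}(u)-t$ and $\lambda_{\sigma\tau}(u)-t'$. The *gaps* are the differences of two coordinates of the same unit, one for each unordered pair. A *cell* is an equivalence class of contests, where two contests are equivalent if the same forms vanish at both. So each form vanishes either everywhere on a cell or nowhere on it.

**Lemma 5.2.** Let the architecture be tame. For each cell $\mathcal C$ there is a polynomial $Q_{\mathcal C}$ of degree at most $3$ with $o(z)Q_{\mathcal C}(z)>0$ for all $z\in\mathcal C$.

*Proof.* Exchanging the two sides and negating $u_0$ replaces $F$ by $-F$. The substitution $(t,t')\mapsto(-t',-t)$ then maps cells to cells and reverses outcomes. So we may assume that (T1), (T2) or (T3) holds as written.

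For $z\in\mathcal C$, let $\tau(z)$ select the smallest maximizing index in each negative unit. Let $T$ be the set of selections that occur. They divide $\mathcal C$ into nonempty *regions* $\mathcal C_\tau$, $\tau\in T$. On $\mathcal C_\tau$ we have $F(u)=\max_\sigma\lambda_{\sigma\tau}(u)$. The maximum is attained exactly by those $\sigma$ that select a largest coordinate in every positive unit. We record three facts.

*(i) The outcome has a constant value $o_\tau$ on each region.* If $o(z)=1$ for $z\in\mathcal C_\tau$, then some form $\lambda_{\sigma\tau}-t'$ vanishes at $z$. Conversely, if such a form vanishes, then $F(u)\ge t'$, which forces $F(u)=t'$. Whether such a form vanishes depends only on $\tau$ and the cell.

*(ii) For each $\tau\in T$ there is a selection $\sigma^\tau$ that is maximizing throughout $\mathcal C_\tau$ and satisfies*

$$\lambda_{\sigma^\tau\tau}(u)=\frac{t+t'}2+o_\tau\,\frac{t'-t}2\qquad\text{on all of }\mathcal C. \tag{5}$$

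Choose $\sigma^\tau$ to be maximizing at one point of $\mathcal C_\tau$. Then (5) holds at that point. Since (5) says that a value form vanishes, it holds on the whole cell. On $\mathcal C_\tau$ its right side equals $F(u)$ by (i), so $\sigma^\tau$ is maximizing there.

*(iii) The gap $a_i=u^+_{i1}-u^+_{i2}$ of a positive unit of rank $2$ either vanishes on $\mathcal C$ or has a constant strict sign $\omega_i(\tau)$ on each region.* This follows from (ii).

Say that a polynomial *realizes* a function $\omega:T\to\{\pm1\}$ if it has strict sign $\omega(\tau)$ on each $\mathcal C_\tau$. Products of polynomials realize products of functions. We must realize $\tau\mapsto o_\tau$, and we may assume that it is not constant.

**Case (T1).** There are exactly two regions. The gap of the negative unit is then nonzero, with opposite signs on them. This gap or its negative realizes $o$.

**Case (T2).** Suppose $o_\tau=1$ and $o_{\tau'}=-1$. We claim that some $a_i$ has opposite strict signs on these two regions. If not, $\sigma^\tau$ and $\sigma^{\tau'}$ select equal values in every positive unit, everywhere on $\mathcal C$. Subtracting the two identities (5) then gives $u^-_{1\tau'}-u^-_{1\tau}=t'-t>0$ on $\mathcal C$. This is impossible on $\mathcal C_\tau$, where $u^-_{1\tau}$ is largest.

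Since $|T|\le3$, one region has an outcome that no other region shares. For each of the other regions, the claim gives a form $\pm a_i$ that is negative there and positive on the distinguished region. If one of these forms is negative on all the other regions, it realizes $\pm o$. Otherwise there are two other regions, and the two forms have signs $(-,+)$ and $(+,-)$ on them. Their product realizes $\pm o$.

**Case (T3).** Identify $\tau$ with $(\tau_1,\tau_2)\in\{\pm1\}^2$, where $\tau_j=1$ stands for the first index. The function $\tau_j$ is realized by the gap of the $j$-th negative unit, or by the constant $1$ if that gap vanishes on $\mathcal C$.

Call a function $\{\pm1\}^2\to\{\pm1\}$ *even* if the product of its four values is $1$, and *odd* otherwise. The eight even functions are $\pm1,\pm\tau_1,\pm\tau_2,\pm\tau_1\tau_2$, and each is realized in degree at most $2$. If $|T|\le3$, then $o$ extends to an even function. So assume that $|T|=4$ and $o$ is odd.

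If some gap realizes an odd function $\omega$, then $o\,\omega$ is even, and $o=(o\,\omega)\,\omega$ is realized in degree at most $3$. Suppose, for a contradiction, that no gap realizes an odd function.

Since $o$ is odd, $\sum_\tau\tau_1\tau_2\,o_\tau=\pm2$. Let $\chi=\pm\tau_1\tau_2$, with the sign chosen so that $\sum_\tau\chi(\tau)o_\tau=2$. Multiply (5) by $\chi(\tau)$ and sum over $\tau$. The terms $u_0$ and $(t+t')/2$ cancel. So does each negative unit, because its contribution depends on only one coordinate of $\tau$. What remains is

$$\sum_iD_i=t'-t>0\quad\text{on }\mathcal C,\qquad\text{where } D_i=\sum_\tau\chi(\tau)\,u^+_{i\sigma_i^\tau}. \tag{6}$$

Consider a positive unit of rank $2$. If $a_i$ vanishes on $\mathcal C$, so does $D_i$. Otherwise

$$D_i=\frac{a_i}2\sum_\tau\chi(\tau)\omega_i(\tau),$$

and $\omega_i$ is even by assumption. The sum is zero unless $\omega_i=\pm\chi$, and in that case $D_i=2\chi(\tau)|a_i|$ on $\mathcal C_\tau$. Thus every unit of rank $2$ has $D_i\le0$ on the two regions where $\chi=-1$. If there is no unit of rank $3$, this contradicts (6).

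So there is a unit of rank $3$. Write $w_\tau$ for its coordinate selected by $\sigma^\tau$. By (ii), $w_\tau$ is a largest coordinate of this unit on $\mathcal C_\tau$. Let $\alpha,\alpha'$ be the selections with $\chi=1$, and let $\beta,\beta'$ be those with $\chi=-1$. By (6) and the previous paragraph,

$$E:=w_\alpha+w_{\alpha'}-w_\beta-w_{\beta'}>0\qquad\text{on }\mathcal C_\beta\cup\mathcal C_{\beta'}. \tag{7}$$

The unit has three coordinates, so two of the four $w_\tau$ are the same coordinate. Up to renaming, there are three possibilities.

- If $w_\alpha=w_\beta$, then $E=w_{\alpha'}-w_{\beta'}\le0$ on $\mathcal C_{\beta'}$, contradicting (7).
- If $w_\beta=w_{\beta'}$, then $E\le0$ on $\mathcal C_\beta$, contradicting (7).
- If $w_\alpha=w_{\alpha'}$, let $q=w_\beta-w_\alpha$. On $\mathcal C_{\beta'}$ we have $q=-E-(w_{\beta'}-w_{\alpha'})<0$. So $q$ is, up to sign, a gap that vanishes nowhere on $\mathcal C$. Also $q\ge0$ on $\mathcal C_\beta$, and $q\le0$ on $\mathcal C_\alpha\cup\mathcal C_{\alpha'}$. Hence $q$ is positive on one region and negative on three. It realizes an odd function, contrary to our assumption. ∎

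The learner does not know the cell of a contest. The next lemma removes the need to know it.

**Lemma 5.3.** A tame architecture has comparators of degree $p$.

*Proof.* Let $N(\mathcal C)$ be the set of forms that do not vanish on $\mathcal C$. For $M>0$, put

$$Q=\sum_{\mathcal C}M^{|N(\mathcal C)|}\;Q_{\mathcal C}\prod_{e\in N(\mathcal C)}e^2 .$$

There are $2K+\sum_i\binom{r_i}2+\sum_j\binom{s_j}2$ forms, so $\deg Q\le p$.

At a contest $z\in\mathcal C$, the term of another cell $\mathcal C'$ is zero unless $N(\mathcal C')\subsetneq N(\mathcal C)$. So $Q(z)$ is a polynomial in $M$ whose leading coefficient has the sign of $Q_{\mathcal C}(z)$, which is $o(z)$. A sufficiently large $M$ therefore serves any finite set of contests. ∎

Every monomial in $(Wx,t,t')$ of degree at most $p$ is a product of $p$ linear forms in $(1,x,t,t')$. Each of these forms is a coordinate or a row of $W$. Hence, for each $Q$ of degree at most $p$, there is a tensor $\theta$ with

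$$Q(Wx,t,t')=\langle\theta,\psi(x,t,t')\rangle . \tag{8}$$

For a normalized instance, $\|\theta\|$ is at most the sum of the absolute values of the coefficients of $Q$.

*Proof of Theorem 4.2.* Condition on the output of `RootFilter`. Each constraint of the linear program comes from the contest between $y_i$ and $t$ at $u=Wx_i$. By Lemma 5.3, identity (8) and scaling, the program is feasible. It has $D'=(d+3)^p$ variables, at most $Kn_2$ constraints, and entries of polynomial bit length. So it can be solved in polynomial time.

Let $A_\theta$ be the set of inputs $x$ at which $f(x)$ fails to beat some element of $\mathcal L(x)\setminus\{f(x)\}$. The membership of $n$ given points in $A_\theta$ is determined by the membership of at most $Kn$ fixed vectors in a homogeneous halfspace of $\mathbb R^{D'}$. By Sauer's lemma, there are at most $(eKn/D')^{D'}$ patterns when $n\ge D'$. So the family $\{A_\theta\}$ has VC dimension $O(D'\log 2K)$.

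For the computed $\theta$, the set $A_\theta$ contains no sample point. By Theorem 2.1, with $n_2=CD'\epsilon^{-1}\log(2/\epsilon)$, it has measure at most $\epsilon/2$ with probability at least $0.995$.

If $f(x)\in\mathcal L(x)$ and $x\notin A_\theta$, then $f(x)$ beats every other entry. By antisymmetry of $\Psi$ it is the only entry that does, so $h(x)=f(x)$. Lemma 5.1 completes the proof. ∎

### 5.3 `SoftCompare`

Lemma 5.3 gives no bound on the coefficients of a comparator. Because contests lie in a space of fixed dimension, such a bound follows from semialgebraic geometry.

**Lemma 5.4.** For each tame architecture there is a positive integer $c_0$ with the following property. Let $0<\rho\le1/2$ and $R=\rho^{-c_0}$. For every normalized instance there is a tensor $\theta^*$ with $\|\theta^*\|\le R$ such that

$$\langle\theta^*,\Psi(x,g,g')\rangle\ge1$$

whenever $\|x\|\le1$, $g,g'\in[-1,1]$, $|g-f(x)|\le1/R$ and $|g-g'|\ge2\rho$.

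*Proof.* Let $Z_\rho$ be the set of contests in $[-1,1]^{m+2}$ with $t'-t\ge\rho$. It is nonempty and is the union of two compact sets, one for each outcome. Let $\mathrm{mon}(z)$ be the vector of monomials of degree at most $p$, and put

$$\Gamma_\rho=\mathrm{conv}\{o(z)\,\mathrm{mon}(z):z\in Z_\rho\},\qquad\gamma(\rho)=\mathrm{dist}(0,\Gamma_\rho).$$

The set $\Gamma_\rho$ is compact. Each of its points is a convex combination arising from finitely many contests. By Lemma 5.3, that point has positive inner product with the coefficient vector of some polynomial. So $0\notin\Gamma_\rho$, and $\gamma(\rho)>0$.

By Carathéodory's theorem, convex combinations of a fixed length suffice. Hence $\gamma$ is defined by a first-order formula that depends only on the architecture. Theorem 2.2, applied to $v\mapsto1/\gamma(1/v)$, gives $\gamma(\rho)\ge\rho^c$ for small $\rho$. Since $\gamma$ is positive and nondecreasing, this holds for all $\rho\le1/2$ after increasing $c$.

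Let $w$ be the point of $\Gamma_\rho$ nearest to $0$, and let $Q(z)=2\langle w,\mathrm{mon}(z)\rangle/\|w\|^2$. Then $oQ\ge2$ on $Z_\rho$. Both the sum of the absolute coefficients of $Q$ and its Lipschitz constant on the cube are at most $C\rho^{-c}$. Choose $c_0$ so that this is at most $R$, and take $\theta^*$ from (8).

Since $1/R\le\rho$, the point $g'$ is at distance at least $\rho$ from $f(x)$, and it lies on the same side of $f(x)$ as of $g$. So $\langle\theta^*,\Psi(x,f(x),g')\rangle\ge2$. Replacing $f(x)$ by $g$ changes this value by at most $1$. ∎

Thus $\ell(\theta^*;x,g)=0$ whenever $|g-f(x)|\le1/R$, and $\ell(\theta^*;x,g)\le CR$ always. The next lemma turns a small loss into a small error.

**Lemma 5.5.** For all $\theta$, $x$ and $g\in\mathcal G$, we have $|h_\theta(x)-g|\le2\rho+2\ell(\theta;x,g)$.

*Proof.* Write $h=h_\theta(x)$ and suppose $|h-g|\ge2\rho$. Antisymmetry of $\Psi$ gives $\ell(\theta;x,g)+\ell(\theta;x,h)\ge2$. Since $h$ minimizes the loss, $\ell(\theta;x,g)\ge1$. The claim follows from $|h-g|\le2$. ∎

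*Proof of Theorem 4.3.* Let $\eta=\mathbb E|y-f(x)|$ and $J(\theta)=\mathbb E\,\ell(\theta;x,g(y))$. We have $|g(y)-f(x)|\le|y-f(x)|+1/(2R)$. So the loss of $\theta^*$ vanishes unless $|y-f(x)|>1/(2R)$, and Markov's inequality gives $J(\theta^*)\le CR^2\eta$.

By Theorem 2.3, after $n$ steps we have $\mathbb EJ(\bar\theta)\le CR^2\eta+2^pR/\sqrt n$. Take $n=(2^{p+1}R/\rho)^2$. If $c$ is large enough, then $\eta\le\epsilon^c$ implies $\mathbb EJ(\bar\theta)\le\rho$ and $\eta\le\rho/2$. Lemma 5.5 now gives

$$\mathbb E|h_{\bar\theta}(x)-f(x)|\le5\rho , \tag{9}$$

where the expectation includes the training sample.

Since $|h_{\bar\theta}-f|\le2$, the expected squared error is at most $10\rho\le\epsilon/400$. So the squared error is at most $\epsilon/2$ with probability at least $0.995$.

Every iterate is a linear combination of polynomially many tensors $\psi(x_i,g,g')$, and we store only its coefficients. An inner product of two such tensors costs $O(d)$ operations. This gives the running time. ∎

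### 5.4 `NoisyFilter+SoftCompare`

For a polynomial $\pi(t)$ with scalar or vector coefficients, let $\|\pi\|$ be the sum of the norms of its coefficients. Given $\mu=(\mu_0,\dots,\mu_{2K})$ with $\mu_0=1$, define an operator on polynomials of degree at most $2K$ by

$$T_\mu\pi=\sum_j\mu_j\,\pi^{(j)}/j! .$$

From now on $\mu_j=\mathbb E\xi^j$, so that $|\mu_j|\le\nu^j$.

**Lemma 5.6.** Let $\hat\mu_0=1$, and suppose $|\hat\mu_j|\le\nu^j$ and $|\hat\mu_j-\mu_j|\le\zeta$ for all $j$. Let $\pi$ have degree at most $2K$, with coefficients that may depend on $x$, and put $\hat\pi=T_{\hat\mu}^{-1}\pi$. Then, with $\kappa=(2\nu)^C$,

$$\big\|\mathbb E[\hat\pi(y)\mid x]-\pi(f(x))\big\|\le\kappa\zeta\|\pi\|,\qquad\mathbb E\big[\|\hat\pi(y)\|^2\mid x\big]\le\kappa^2\|\pi\|^2 .$$

*Proof.* By Taylor's formula, $(T_\mu\pi)(t)=\mathbb E\,\pi(t+\xi)$. Therefore $\mathbb E[(T_\mu^{-1}\pi)(y)\mid x]=\pi(f(x))$.

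In the monomial basis, $T_\mu$ is triangular with unit diagonal. So the entries of its inverse are fixed polynomials in $\mu$. On the box $|\mu_j|\le\nu^j$, these entries and their gradients are at most $(2\nu)^C$. Both bounds now follow from $\mathbb E[y^{4K}\mid x]\le(2\nu)^{4K}$. ∎

*Proof of Theorem 4.4.* Fix a guess $\hat\mu$ as in Lemma 5.6, where $\zeta\le1/\kappa$ will be chosen below. Each of the two descents uses $\lceil\zeta^{-2}\rceil$ fresh examples.

*The list.* Put

$$P_\vartheta(x,t)=t^K+\sum_{j<K}t^j\langle\vartheta_j,x^{\otimes(K-j)}\rangle,\qquad J_1(\vartheta)=\mathbb E\,P_\vartheta(x,f(x))^2 .$$

The function $J_1$ is convex. By (4), it vanishes at a point of norm at most $2^K$. On the ball of that radius, $\nabla_\vartheta\big(P_\vartheta(x,t)^2\big)$ is a polynomial $\pi(t)$ of degree less than $2K$, with $\|\pi\|\le C$. We use $\hat\pi(y)$ as the gradient estimate. Lemma 5.6 and Theorem 2.3 give

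$$\mathbb EJ_1(\bar\vartheta)\le C\kappa\zeta .$$

Let $t_1(x),\dots,t_K(x)\in[-1,1]$ be the real parts of the complex roots of $P_{\bar\vartheta}(x,\cdot)$, clipped to $[-1,1]$ and computed to accuracy $\zeta$. The polynomial is monic, with constant degree and bounded coefficients, so this costs $\mathrm{poly}(1/\zeta)$ operations. Taking real parts and clipping cannot increase the distance to $f(x)\in[-1,1]$. Hence

$$\prod_i|f(x)-t_i(x)|\le|P_{\bar\vartheta}(x,f(x))|+C\zeta . \tag{10}$$

*Interpolation.* Define

$$B(v)=\frac{\int_{|v|}^1w^K(1-w)^K\,dw}{\int_0^1w^K(1-w)^K\,dw}\quad\text{for }|v|\le1,$$

and $B(v)=0$ otherwise. This function is nonnegative and has $K$ continuous derivatives. For $g\in\mathcal G$, put $B_g(t)=B(R(t-g))$. Then $\sum_gB_g(t)=1$ on $[-1,1]$, and $B_g(t)=0$ unless $|t-g|<1/R$.

Let $\pi_{x,g}$ be the Hermite interpolant of $B_g$ at $t_1(x),\dots,t_K(x)$, counted with multiplicity. Its degree is less than $K$. A divided difference of $B_g$ of order $j\le K$ is at most $\sup|B_g^{(j)}|/j!\le CR^K$ in absolute value, however close the nodes are. Newton's interpolation formula therefore gives

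$$\|\pi_{x,g}\|\le CR^K,\qquad|\pi_{x,g}(t)-B_g(t)|\le CR^K\prod_i|t-t_i(x)| . \tag{11}$$

*The comparator.* Consider the convex function

$$J_2(\theta)=\mathbb E\sum_{g\in\mathcal G}B_g(f(x))\,\ell(\theta;x,g).$$

Lemma 5.4 gives $J_2(\theta^*)=0$. We run the descent on $\|\theta\|\le R$ with the estimate

$$v=\sum_{g\in\mathcal G}\hat\pi_{x,g}(y)\,\nabla\ell(\theta;x,g),$$

where the subgradients $\nabla\ell$ are chosen without reference to $y$.

Condition on $\bar\vartheta$. There are $2R+1$ grid points. By Lemma 5.6, (10), (11) and the Cauchy–Schwarz inequality, Theorem 2.3 applies with

$$\Lambda=C\kappa R^{K+1},\qquad\delta=CR^{K+1}\Big(\sqrt{J_1(\bar\vartheta)}+\kappa\zeta\Big).$$

Averaging over $\bar\vartheta$ yields $\mathbb EJ_2(\bar\theta)\le CR^{K+2}\sqrt{\kappa\zeta}$. This is at most $\rho$ for a suitable $\zeta=(\epsilon/\nu)^c$.

Now average Lemma 5.5 over $g$ with the weights $B_g(f(x))$. This gives

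$$\mathbb E|h_{\bar\theta}(x)-f(x)|\le2\rho+2\,\mathbb EJ_2(\bar\theta)+1/R\le5\rho .$$

As after (9), the squared error is at most $\epsilon/2$ with probability at least $0.995$.

*Selection.* A grid of $N\le(3\nu^{2K}/\zeta)^{2K}$ guesses in the box $|\hat\mu_j|\le\nu^j$ contains one that satisfies Lemma 5.6. Every guess produces a hypothesis $h$ with values in $[-1,1]$. The random variable $h(x)^2-2h(x)y$ has mean $\mathbb E(h-f)^2-\mathbb Ef^2$ and variance at most $C\nu^2$.

By Chebyshev's inequality and a union bound, $CN\nu^2/\epsilon^2$ fresh examples estimate all $N$ means within $\epsilon/4$, with probability at least $0.995$. The selected hypothesis then satisfies (3). Both descents are carried out through inner products, as in Section 5.3, which gives the running time. ∎

### 5.5 Wild architectures

Say that one architecture *contains* another if the second is obtained by deleting units and lowering ranks. Zeroing or repeating rows of $W$ shows that the first represents every network of the second.

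**Lemma 5.7.** Up to exchanging sides, every wild architecture contains one of

$$(3;3),\qquad(4;2,2),\qquad(3,3;2,2),\qquad(2,2,2;2,2,2),\qquad(3,2;2,2,2).$$

*Proof.* Since (T1) fails, each side has a unit of rank at least $3$ or has at least two units. If both sides have a unit of rank at least $3$, we get $(3;3)$. Otherwise we may assume that $\mathbf s$ consists of $q\ge2$ twos.

If $\mathbf r$ has an entry at least $4$, or two entries at least $3$, we get $(4;2,2)$ or $(3,3;2,2)$. In the remaining case, $\mathbf r$ consists of twos and at most one three. Since (T3) fails, $q\ge3$. Since (T2) and (T3) also fail with the sides exchanged, $\mathbf r$ is neither $(3)$ nor $(2,2)$. So $\mathbf r$ contains $(2,2,2)$ or $(3,2)$. ∎

**Lemma 5.8.** Let $a,b$ be nonzero integers of absolute value at most $H$, and let $I=\mathbf 1[a>0\text{ and }b>0]$. Put $\bar a=(H^2+1)a$ and $\bar b=(H^2+1)b$. Then

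$$\begin{aligned}
I&=\max(1,-a,-b)-\max(0,-a,-b)\\
&=\max(0,a,b,a+b+1)-[a]_+-[b]_+\\
&=\max(0,\bar a,\bar a+b+1)+\max(0,-\bar a,-\bar a+b)-|\bar a|-[b]_+\\
&=\tfrac12\big([a+1]_++[b+1]_++[-ab]_+-[a]_+-[b]_+-[1-ab]_+\big)\\
&=\max(0,\bar a+ab+1,\bar a-ab)+\tfrac12|\bar b|-[\bar a]_+-\tfrac12|ab|-\tfrac12|\bar b+ab| .
\end{aligned}$$

*Proof.* The first two lines follow by checking the signs of $a$ and $b$. For the others, note that $[v+1]_+-[v]_+=\mathbf 1[v>0]$ for every nonzero integer $v$.

In the third line, the two maxima are $\bar a+[b+1]_+$ and $0$ when $a>0$. They are $0$ and $|\bar a|+[b]_+$ when $a<0$.

The fourth line equals $\frac12(\mathbf 1[a>0]+\mathbf 1[b>0]-\mathbf 1[ab<0])=I$.

In the fifth line, the maximum equals $[\bar a]_++\mathbf 1[a>0]\,|ab|+I$. It remains to use

$$2\cdot\mathbf 1[a>0]\,|ab|=|ab|+\mathrm{sign}(b)\,ab=|ab|+|\bar b+ab|-|\bar b| .\qquad∎$$

*Proof of Theorem 4.5 and of the negative half of Theorem 4.1.* Every halfspace on $\{0,1\}^n$ can be written as $\{v(x)\ge0\}$, where $v$ is affine with integer coefficients of polynomial bit length. Replacing $v$ by $2v+1$ makes all its values nonzero. Let $a(x)$ and $b(x)$ describe two halfspaces in this way, and let $H$ bound the sum of the absolute coefficients of each.

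The five lines of Lemma 5.8 have the five architectures of Lemma 5.7, in order. Every argument in them is a polynomial of degree at most two in $x$, and so is linear in $X=(1,x)^{\otimes2}$. Hence every wild architecture has a network that computes $I$ or $-I$ from $X$, with weights of size $\mathrm{poly}(H)$.

Running a learner on the lifted examples proves the first claim of Theorem 4.5. For the second, normalize the instance. This divides the labels by a known factor $S=\mathrm{poly}(n,H)$. Learn to squared error $\epsilon/(4S^2)$, multiply the prediction by $S$, and round it. The classification error is at most $\epsilon$ by Markov's inequality.

Finally, suppose a wild architecture had comparators of degree $q$. Apply Definition 2.2 to the $2^n$ contests $(WX,0,1)$, or to $(WX,-1,0)$ if the network computes $-I$. This sign-represents an arbitrary intersection of two halfspaces by a polynomial of degree at most $2q$ in $x$, contradicting Theorem 2.4. ∎

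## 6 Applications

In this section, *learnable* means that the conclusions of Theorems 4.2–4.4 hold. *Hard* means that the conclusions of Theorem 4.5 hold.

### 6.1 ReLU networks

**Corollary 6.1.** The networks (1) with fixed numbers $k_+$ and $k_-$ of positive and negative output weights are learnable if $\min(k_+,k_-)\le2$, and hard otherwise. In particular, networks of width at most five with unknown signs are learnable, and networks of width six are hard.

*Proof.* When every rank is $2$, Definition 2.1 says exactly that $\min(k_+,k_-)\le2$. At a given width, $K$ and $p$ do not depend on the signs, and the other constants can be maximized over the finitely many sign patterns. So the algorithms need not know the signs. The fourth line of Lemma 5.8 is a network of the form (1), with no linear term and no output bias. ∎

At widths two to five, proper learning is NP-hard, and under Gap-ETH it cannot be done in time $2^{o(1/\epsilon)}\mathrm{poly}(d)$ for bounded weights [3]. Allowing improper hypotheses thus reduces the dependence on $1/\epsilon$ from exponential to polynomial.

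### 6.2 Rectified outputs and differences of convex functions

**Corollary 6.2.** Consider the functions $[a_0+f(x)]_+$, with $f$ as in (1) and of fixed width. They are learnable if at most one output weight is negative, and hard if two may be negative.

*Proof.* With one negative neuron, write $a_0+f=g-[v]_+$, where $v$ is linear and $g$ is a maximum of at most $2^k$ affine functions. Then $[a_0+f]_+=\max(g,v,0)-[v]_+$, which has type (T1). With two negative neurons, use $I=\big[1-[-a]_+-[-b]_+\big]_+$ in the proof of Theorem 4.5. ∎

**Corollary 6.3.** For fixed $r$ and $s$, differences of a maximum of $r$ affine functions and a maximum of $s$ affine functions are learnable if $\min(r,s)\le2$, and hard otherwise.

*Proof.* The first case is (T1). In the second case the architecture contains $(3;3)$. ∎

## 7 Conclusion

We showed that every fixed one-hidden-layer maxout architecture is either learnable in polynomial time under all distributions or at least as hard as an intersection of two halfspaces. Definition 2.1 decides which case applies. An online filter on tensor powers reduces regression to a choice among constantly many labels. A polynomial threshold of bounded degree can make that choice exactly for the tame architectures.

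The exponents are large. At width five the comparator has degree $141$, and we have not estimated the constant in Lemma 5.4. Reducing them is open. So is handling large noise that is only assumed to have conditional mean zero. It would also be interesting to know whether a learner for intersections of two halfspaces would suffice to learn every wild architecture.

## References

[1] R. Chhaya, J. Choudhari, A. Dasgupta, S. Shit. Streaming coresets for symmetric tensor factorization. ICML 2020.

[2] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. arXiv:1611.10258.

[3] S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. arXiv:2011.13550.

[4] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. arXiv:2101.08303.

[5] S. Chen, Z. Dou, S. Goel, A. Klivans, R. Meka. Learning narrow one-hidden-layer ReLU networks. arXiv:2304.10524.

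[6] I. Diakonikolas, D. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. arXiv:2307.12840.

[7] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[8] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[9] Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329.

[10] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700.

[11] Learning intersections of two halfspaces. arXiv:2612.19653.

[12] I. Diakonikolas, D. Kane, M. Ma, L. Ren, T. Tran. Beyond multi-index models: learning intersections of degree-2 PTFs. arXiv:2611.05114.

[13] A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. J. Comput. Syst. Sci., 2004.

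[14] M. Telgarsky. Neural networks and rational functions. ICML 2017.

[15] M. Minsky, S. Papert. *Perceptrons.* MIT Press, 1969.

[16] R. Vidal, S. Soatto, Y. Ma, S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. CDC 2003.

[17] D. Helmbold, R. Sloan, M. Warmuth. Learning integer lattices. SIAM J. Comput., 1992.

[18] S. Hojjatinia, C. Lagoa, F. Dabbene. Identification of switched autoregressive systems from large noisy data sets. arXiv:1804.07411.

[19] S. Marx, E. Pauwels, T. Weisser, D. Henrion, J. B. Lasserre. Semi-algebraic approximation using Christoffel–Darboux kernel. Constr. Approx., 2021.

[20] D. Henrion, M. Korda, J. B. Lasserre. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. arXiv:2302.06945.

[21] F. Acquistapace, C. Andradas, F. Broglia. Separation of semialgebraic sets. J. Amer. Math. Soc., 1999.

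[22] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[23] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[25] R. Livni, S. Shalev-Shwartz, O. Shamir. On the computational efficiency of training neural networks. NIPS 2014.
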